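\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A cubic law for the low-rank approximation of graph similarity
matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
The similarity matrix $\bS$ of two directed graphs with edges in $k$
colors is the normalized dominant eigenvector of the map
$X\mapsto\sum_{c=1}^k(B_cXA_c^T+B_c^TXA_c)$. We ask when $\bS$ can be
approximated, to any accuracy in the Frobenius norm, with a rank that
does not depend on the size of the graphs. Suppose that the dominant
eigenvalue is simple and that all other eigenvalues are at most
$\lambda<1$ times as large in modulus. For non-negative weights, we
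prove that the values of $\lambda$ that guarantee such approximations
have supremum $(1+o(1))(2/k)^{1/3}$ as $k\to\infty$. Slightly above this
value, $\bS$ can be a multiple of an identity matrix of arbitrarily
large order. For weights of both signs the threshold is
$(1+o(1))(2/k)^{1/2}$, the value given by the standard criterion for
quantum area laws. Non-negativity thus changes the exponent in that
criterion. For uncolored graphs we show that the threshold lies in
$[2\sqrt2/3,1)$. We also show that the rank one conjecture of Blondel,
Gajardo, Heymans, Senellart and Van Dooren is false as stated, and true
for weakly connected graphs with $\lambda<1$.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{A CUBIC LAW}{LOW-RANK SIMILARITY MATRICES}

\section{Compressing similarity scores}
\label{s1}

Kleinberg's method \cite{klein} describes each vertex of a directed
graph by two numbers, a hub score and an authority score. Blondel,
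Gajardo, Heymans, Senellart and Van Dooren \cite{bghsv} read these
numbers as a comparison of the graph with a single edge, and replaced
that edge by an arbitrary graph. For graphs with $n_A$ and $n_B$
vertices and adjacency matrices $A$ and $B$, their \emph{similarity
matrix} $\bS$ is obtained by iterating
$$X\mapsto BXA^T+B^TXA$$
from the all-ones matrix $\one$, normalizing, and passing to the limit
along even steps.

The price of this extension is size. There are now $n_An_B$ scores, too
many to store when both graphs are large. In some cases, identified in
\cite{bghsv}, the matrix $\bS$ has rank one and a single score per
vertex is enough. In general one may hope that $\bS$ is close to a
matrix of small rank $r$, so that the similarity of two vertices is
nearly the inner product of two lists of $r$ scores. This hope underlies
the low-rank methods of \cite{cason,fraikin}. We determine how fast the
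iteration must converge for it to be justified, with $r$ independent of
$n_A$ and $n_B$.

The answer is best seen when edges carry colors, as in
\cite{flooding,colored}. Let $A_c$ and $B_c$ be the weighted adjacency
matrices of color $c$, for $c=1,\ldots,k$. The iteration is then governed
by the symmetric matrix
\begin{equation}\label{eM}
M=\sum_{c=1}^k\left(A_c\otimes B_c+A_c^T\otimes B_c^T\right),
\end{equation}
where $A\otimes B$ acts on $n_B\times n_A$ matrices by $X\mapsto BXA^T$.
Let $\rho\ge\mu$ be the two largest moduli of its eigenvalues,
\emph{counted with multiplicity}. We call $\mu/\rho$ the
\emph{convergence ratio}. Except in one example in Section \ref{s7}, we
assume that it is less than one. The matrix $\bS$ is then the dominant
eigenvector of $M$, of unit Frobenius norm. For real weights we take this
as the definition of $\bS$, up to sign. All distances between similarity
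matrices and their approximations are in the Frobenius norm.

Call a number $\lambda\in(0,1)$ \emph{safe} if for every $\epsilon>0$
there is an $r=r(k,\lambda,\epsilon)$ such that $\bS$ is within
$\epsilon$ of a matrix of rank at most $r$ whenever the convergence ratio
is at most $\lambda$. Let $\tau_k^+$ be the supremum of the safe numbers
for non-negative weights, and let $\tau_k^\pm$ be the supremum for real
weights. Our main result is the following.

\begin{thm}\label{main}
As $k\to\infty$,
$$\tau_k^+=(1+o(1))\,(2/k)^{1/3}\qquad\mbox{and}\qquad
\tau_k^\pm=(1+o(1))\,(2/k)^{1/2}.$$
More precisely:
\begin{enumerate}
\item[\rm(a)] Let $k\ge1$ and $\lambda>0$ satisfy
\begin{equation}\label{ecubic}
\lambda^3\left(2+\sqrt{2k-1}\right)^2<4.
\end{equation}
There is a constant $C=C(k,\lambda)$ with the following property. If the
weights are non-negative and the convergence ratio is at most $\lambda$,
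then, for every $\epsilon\in(0,1)$, the matrix $\bS$ is within $\epsilon$
of a sum of at most $C\epsilon^{-\log(2k)/\log(1/\lambda)}$ non-negative
matrices of rank one.
\item[\rm(b)] Let $\eta>0$. For every sufficiently large $k$, and then
for every sufficiently large $n$, there is an unweighted $k$-colored
graph with $n$ vertices whose comparison with itself has convergence
ratio at most $(1+\eta)(2/k)^{1/3}$ and gives $\bS=I/\sqrt n$.
\item[\rm(c)] For every $k\ge1$,
$\;2\sqrt{2k}/(2k+1)\le\tau_k^\pm\le\sqrt{2k-1}/k$.
\item[\rm(d)] For uncolored graphs,
$\;2\sqrt2/3\le\tau_1^\pm\le\tau_1^+<1$.
\end{enumerate}
\end{thm}

Part (a) makes no assumption on the degrees or on the magnitudes of the
weights. In part (b), every approximation of rank $r\le n$ has error at
least $\sqrt{1-r/n}$. The worst-case rank therefore passes from bounded
to linear in $n$ while $\lambda$ changes by a factor $1+o(1)$.

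The exponent $1/3$ has an informal explanation. Think of two walkers, one
in each graph, who must use edges of the same color. For $\bS$ to be
diagonal and the convergence ratio to be $\lambda$, the colors have two
jobs to do. Walkers at the same vertex must move together in about
$\lambda^{-2}$ different directions, so that their position mixes fast
enough. Walkers at different vertices must be blocked in all but a
fraction $\lambda$ of these directions, and this takes $\lambda^{-1}$
colors per direction. With signed weights the second job is done by
cancellation, at no cost. Part (a) says that non-negative weights,
however they are arranged, cannot avoid it.

The closest earlier work comes from quantum many-body theory, where a
dimension-free bound of this kind is called an area law. Arad, Landau and
Vazirani \cite{alv} (see also \cite{aklv}) obtain one for a sum of $D$
Kronecker products that fixes a vector and contracts its orthogonal
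complement by $\lambda$, provided that $D\lambda^2\le1/2$. They use
Chebyshev polynomials to construct such operators. Kressner and Uschmajew
\cite{ku} brought this approach to numerical eigenvalue problems. The
lower bounds in (c) and (d) are applications of it. The upper bound in
(c) comes from quantum expanders \cite{hastings}, which were used to
refute a generalized area law in \cite{ahlnsv}. Recent area laws for
lattice systems \cite{openai} assume a geometric locality that is not
available here. To our knowledge, what is new is that for non-negative
factors the relevant quantity is $D\lambda^3$ and not $D\lambda^2$,
together with the sharp constant and the non-negative examples.

Section \ref{s2} reduces the problem to a lower bound on the largest
singular value of $\bS$ and recalls the quadratic criterion. Section
\ref{s3} proves the inequality responsible for the cube, and Section
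\ref{s4} obtains the sharp constant from it. The matching examples are
built in Section \ref{s5}, and their colors are removed in Section
\ref{s6}. Section \ref{s7} settles the conjecture of \cite{bghsv} on
similarity matrices of rank exactly one.

\section{Words and rank one matrices}
\label{s2}

Put $D=2k$. Introduce a letter $c$ and an inverse letter $\bar c$ for
each color, with $A_{\bar c}=A_c^T$ and $B_{\bar c}=B_c^T$. Then
$M=\sum_iM_i$, where $M_i=A_i\otimes B_i$ and $i$ runs over the $D$
letters. For a word $w=w_1\cdots w_t$ of length $|w|=t$ we write
$M_w=M_{w_1}\cdots M_{w_t}$, and likewise for other families of matrices
or numbers indexed by letters. Each $M_w$ maps a matrix of rank one to a
matrix of rank at most one.

Matrices on which $M$ acts carry the Frobenius inner product and the norm
$\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a
vector or the spectral norm of an operator. We write $\cR$ for the set of
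non-negative $n_B\times n_A$ matrices of rank one and unit norm.

After multiplying all the $A_c$ by one scalar we may assume $M\bS=\bS$.
Let the convergence ratio be at most $\lambda\in(0,1)$, and let $\sigma$
be the largest singular value of $\bS$. Thus $\sigma$ is the maximum of
$\ip{\bS}{Z}$ over matrices $Z$ of rank one and unit norm. For
non-negative weights, the Perron--Frobenius theorem gives $\bS\ge0$, and
the maximum is attained in $\cR$. By the spectral theorem, any two
matrices $Z,Z'$ of rank one and unit norm satisfy
\begin{equation}\label{emoment}
\ip{Z'}{M^tZ}\le\lambda^t+\sigma^2,\qquad t\ge1.
\end{equation}

It is enough to keep $\sigma$ away from zero.

\begin{lem}\label{lapprox}
If $\sigma\ge\sigma_0>0$ and $0<\epsilon<1$, then $\bS$ is within
$\epsilon$ of a sum of at most
$D(\sigma_0\epsilon)^{-\log D/\log(1/\lambda)}$ matrices of rank one.
These can be taken non-negative if the weights are non-negative.
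\end{lem}

\begin{proof}
Take $Z$ attaining $\ip{\bS}{Z}=\sigma$, with $Z\in\cR$ in the
non-negative case. The matrix
$\sigma^{-1}M^tZ=\sigma^{-1}\sum_{|w|=t}M_wZ$ has $D^t$ terms and is
within $\lambda^t/\sigma$ of $\bS$. Take the least $t$ with
$\lambda^t\le\sigma_0\epsilon$.
\end{proof}

The next proof is the argument of \cite{alv,aklv}, written for our
operator. It gives the lower bounds in Theorem \ref{main}(c) and (d).

\begin{thm}\label{tsquare}
For real weights and $\lambda<2\sqrt D/(D+1)$, we have
$\sigma\ge\sigma_0(D,\lambda)>0$.
\end{thm}

\begin{proof}
Write $\lambda=2\xi/(1+\xi^2)$ with $0<\xi<1$. The hypothesis says that
$D\xi^2<1$. Let $T_t$ be the Chebyshev polynomial of degree $t$ and
$p(x)=T_t(x/\lambda)/T_t(1/\lambda)$. Then $p(1)=1$, and $|p|\le2\xi^t$
on $[-\lambda,\lambda]$.

Take $Z$ as in the previous proof and put $Y=p(M)Z$. The rank of $Y$ is
at most $1+D+\cdots+D^t\le2D^t$, and
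$\|Y\|_F^2\le\sigma^2+4\xi^{2t}$. The singular value decomposition of $Y$
and the Cauchy--Schwarz inequality give
$$\sigma=\ip{\bS}{Y}\le\sigma\sqrt{2D^t}\,\|Y\|_F.$$
Hence $\sigma^2\ge(2D^t)^{-1}-4\xi^{2t}$, which is positive for large
$t$.
\end{proof}

\section{An inequality for non-negative Kronecker sums}
\label{s3}

We now bound the spectral radius of a non-negative Kronecker sum by two
quantities that involve only its action on matrices of rank one. The
bound does not depend on the dimensions. It requires neither symmetry nor
a spectral gap.

\begin{thm}\label{tkey}
Let $M=\sum_iM_i$ be a finite sum of products $M_i=A_i\otimes B_i$ of
non-negative square matrices, and let $\omega_i>0$. Put
$$\alpha=\max_{Z\in\cR}\sum_i\frac{\|M_iZ\|_F^2}{\omega_i},\qquad
\beta=\max_{Z,Z'\in\cR}\ip{Z'}{MZ}.$$
Then the spectral radius of $M$ satisfies
$$\rho(M)^3\le\alpha\beta\sum_i\omega_i.$$
\end{thm}

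The proof compares the growth rates of $\sum_{|w|=t}\|M_w\one\|_F^p$ for
$p=1/2$, $1$ and $2$. Such rates are known as $p$-radii. We use the
familiar fact that for non-negative matrices the rate with $p=1$ is
controlled by their sum; see \cite{bn,jp}.

\begin{proof}
Both sides are continuous in the entries of the matrices, so we may
assume that all entries are positive. For a positive vector $z=(z_i)$ put
$$A(z)=\sum_i\sqrt{\omega_i}\,z_iA_i,\qquad
B(z)=\sum_i\sqrt{\omega_i}\,z_i^{-1}B_i,\qquad
f(z)=\|A(z)\|\,\|B(z)\|.$$
We first find a $z$ such that
\begin{equation}\label{ebalance}
f(z)\le\beta\sum_i\omega_i.
\end{equation}
The function $f$ is unchanged when $z$ is multiplied by a positive
scalar, and it is at least a positive constant times
$\max_iz_i/\min_iz_i$. It therefore has a minimizer $z$. The largest
singular value of a positive matrix is simple and has positive singular
vectors. Let $u,u',v,v'$ be the positive unit vectors with
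$u'^TA(z)u=\|A(z)\|$ and $v'^TB(z)v=\|B(z)\|$. Differentiating $\log f$
with respect to $\log z_i$ gives
$$\frac{\sqrt{\omega_i}\,z_i\;u'^TA_iu}{\|A(z)\|}
=\frac{\sqrt{\omega_i}\,z_i^{-1}\;v'^TB_iv}{\|B(z)\|}.$$
Call this number $p_i$. The $p_i$ sum to one, so
$$\beta\ge\ip{v'u'^T}{M(vu^T)}=\sum_i(u'^TA_iu)(v'^TB_iv)
=f(z)\sum_i\frac{p_i^2}{\omega_i}\ge\frac{f(z)}{\sum_i\omega_i}.$$
This proves (\ref{ebalance}).

In the rest of the proof, sums run over words of length $t$. Put
$n=n_An_B$, $a_w=\|A_w\one\|$ and $b_w=\|B_w\one\|$, where $\one$ also
denotes all-ones vectors. Then $m_w:=\|M_w\one\|_F=a_wb_w$. The spectral
radius of a non-negative matrix is at most the sum of its entries, whence
\begin{equation}\label{ep1}
\rho(M)^t\le\ip{\one}{M^t\one}\le\sqrt n\,\sum_wm_w.
\end{equation}
Every $M_w\one$ is a non-negative multiple of an element of $\cR$.
Applying the definition of $\alpha$ one letter at a time, we get
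\begin{equation}\label{ep2}
\sum_w m_w^2/\omega_w\le n\alpha^t.
\end{equation}
Next, $a_w\le\one^TA_w\one$ by non-negativity, and so
$$\sum_w\sqrt{\omega_w}\,z_wa_w\le\one^TA(z)^t\one\le n_A\|A(z)\|^t.$$
In the same way $\sum_w\sqrt{\omega_w}\,z_w^{-1}b_w\le n_B\|B(z)\|^t$. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{ephalf}
\Big(\sum_w\sqrt{\omega_wm_w}\Big)^2\le nf(z)^t.
\end{equation}
Finally, H\"older's inequality gives
$$\Big(\sum_wm_w\Big)^3\le
\Big(\sum_w\sqrt{\omega_wm_w}\Big)^2\,\sum_wm_w^2/\omega_w.$$
With (\ref{ep1})--(\ref{ephalf}), this yields
$\rho(M)^{3t}\le n^{7/2}(\alpha f(z))^t$. Take $t$-th roots, let
$t\to\infty$, and use (\ref{ebalance}).
\end{proof}

Equal weights $\omega_i$ already give the exponent $1/3$, with an
explicit bound.

\begin{cor}\label{ccube}
Let $M$ be a symmetric sum of $D$ Kronecker products of non-negative
square matrices, with convergence ratio at most $\lambda<1$. The largest
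singular value of its normalized dominant eigenvector satisfies
$$\sigma^2\ge\frac{1-D\lambda^3}{3D}.$$
\end{cor}

\begin{proof}
Normalize $\rho(M)=1$. For $Z\in\cR$ the matrices $M_iZ$ are
non-negative, so
$\sum_i\|M_iZ\|_F^2\le\|MZ\|_F^2\le\lambda^2+\sigma^2$ by
(\ref{emoment}). Theorem \ref{tkey} with $\omega_i=1$ gives
$1\le D(\lambda^2+\sigma^2)(\lambda+\sigma^2)\le D(\lambda^3+3\sigma^2)$.
\end{proof}

\section{Reduced words and the sharp constant}
\label{s4}

Corollary \ref{ccube} applies when $D\lambda^3<1$, while the threshold in
Theorem \ref{main} is at $D\lambda^3\approx4$. In Theorem \ref{tsquare} a
factor of four came from Chebyshev polynomials. We cannot apply Theorem
\ref{tkey} to such a polynomial in $M$, because it has negative
coefficients. We use only its leading coefficient, which can be isolated
by lifting $M$ to a tree, as in proofs of the Alon--Boppana bound
\cite{hlw}.

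We return to the operator (\ref{eM}), with non-negative weights,
$\rho=1$, and convergence ratio at most $\lambda$. A \emph{cancellation}
in a word is a pair of adjacent letters that are inverse to each other. A
word with no cancellation is \emph{reduced}.

\begin{lem}\label{lreduced}
Let $\lambda<\nu<1$ and $t\ge1$. There is a $\sigma_1>0$, depending only
on $\lambda$, $\nu$ and $t$, such that $\sigma\le\sigma_1$ implies
$$\sum_{|w|=j,\ w\ \mathrm{reduced}}\|M_wZ\|_F^2\le4(\nu/2)^{2j}
\qquad(Z\in\cR,\ 1\le j\le t).$$
\end{lem}

\begin{proof}
Let $\mathbb F_k$ be the free group on the colors, with identity $e$, and
let $L_i$ be left translation by the letter $i$ on $\ell^2(\mathbb F_k)$.
The operator $\widehat M=\sum_iM_i\otimes L_i$ is bounded and
self-adjoint. Let $\pi$ be its spectral measure at the unit vector
$Z\otimes\delta_e$. The moment of order $2s$ of $\pi$ is the sum of
$\ip{Z}{M_wZ}$ over the words of length $2s$ that represent $e$. The
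terms belonging to the other words are non-negative. Hence
$$\int x^{2s}\,d\pi\le\ip{Z}{M^{2s}Z}\le\min(1,\lambda^{2s}+\sigma^2)$$
for all $s\ge1$. In particular $\pi$ is supported in $[-1,1]$.

Put $\gamma=(\lambda+\nu)/2$ and $p_j(x)=2(\gamma/2)^jT_j(x/\gamma)$.
This polynomial is monic of degree $j$. Therefore the component of
$p_j(\widehat M)(Z\otimes\delta_e)$ at a reduced word $w$ of length $j$
is exactly $M_wZ$, and the sum in the statement is at most
$\int p_j^2\,d\pi$.

On $[-\gamma,\gamma]$ we have $|p_j|\le2(\gamma/2)^j$. The roots of $p_j$
lie in that interval and are symmetric about zero, so
$|p_j(x)|\le|x|^j\le1$ for $\gamma<|x|\le1$. By Markov's inequality,
$$\int p_j^2\,d\pi\le4(\gamma/2)^{2j}
+\frac{\lambda^{2s}+\sigma^2}{\gamma^{2s}}.$$
Choose first $s$ and then $\sigma_1$ so that the last term is at most
$4(\nu/2)^{2j}-4(\gamma/2)^{2j}$ for all $1\le j\le t$.
\end{proof}

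Words with many cancellations obey only a weaker bound, but there are few
of them. The weights in Theorem \ref{tkey} balance these two effects. The
following theorem and Lemma \ref{lapprox} prove Theorem \ref{main}(a).

\begin{thm}\label{tsharp}
For non-negative weights and $\lambda$ satisfying {\rm(\ref{ecubic})}, we
have $\sigma\ge\sigma_0(k,\lambda)>0$.
\end{thm}

\begin{proof}
Choose $\nu\in(\lambda,1)$ such that $q:=\nu^3(2+\sqrt{D-1})^2/4<1$, and
then $t$ such that $8Dq^t<1$. Let $\sigma_0=\min(\sigma_1,\nu^{t/2})$,
with $\sigma_1$ as in Lemma \ref{lreduced}. Suppose that
$\sigma\le\sigma_0$.

We apply Theorem \ref{tkey} to $M^t=\sum_{|w|=t}A_w\otimes B_w$. A word
with $b$ cancellations receives the weight $\omega_w=y^b$, where
$y=2\sqrt{D-1}$. Choosing the letters one after another shows that
$$\sum_{|w|=t}\omega_w=D(D-1+y)^{t-1}.$$
By (\ref{emoment}), $\beta\le\lambda^t+\sigma^2\le2\nu^t$.

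To bound $\alpha$, fix $b$ of the $t-1$ gaps between letters. A word
whose cancellations occur exactly at these gaps is a concatenation of
$b+1$ reduced words of prescribed lengths. Apply Lemma \ref{lreduced} to
the pieces in turn; each intermediate matrix is a non-negative multiple
of an element of $\cR$. For $Z\in\cR$, the sum of $\|M_wZ\|_F^2$ over
these words is then at most $4^{b+1}(\nu/2)^{2t}$. Consequently
$$\alpha\le\sum_{b=0}^{t-1}\binom{t-1}{b}y^{-b}4^{b+1}(\nu/2)^{2t}
=4(\nu/2)^{2t}(1+4/y)^{t-1}.$$
Since $(D-1+y)(1+4/y)=(2+\sqrt{D-1})^2$, Theorem \ref{tkey} gives
$1=\rho(M^t)^3\le8Dq^t$, a contradiction.
\end{proof}

\section{Graphs with a diagonal self-similarity matrix}
\label{s5}

In the examples of this section and the next, a graph is compared with
itself. We use the following consequence of the theorem of Bordenave and
Collins \cite{bc} on strong asymptotic freeness of tensor squares of
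independent random permutations.

\begin{thm}[Bordenave and Collins]\label{tbc}
Fix $g\ge2$ and $\delta>0$. For all sufficiently large $n$ there are
permutation matrices $P_1,\ldots,P_g$ of order $n$ such that
$$W=\sum_{j=1}^g(P_j\otimes P_j+P_j^T\otimes P_j^T)$$
has norm at most $2\sqrt{2g-1}+\delta$ on the space of $n\times n$
matrices orthogonal to $I$ and $\one$.
\end{thm}

Both $I$ and $\one$ are eigenvectors of $W$ with eigenvalue $2g$. With
signed weights it is easy to remove the second one. Take $g=k\ge2$, and
let $A_j=B_j$ represent, in an orthonormal basis, the restriction of
$P_j$ to the vectors with zero sum. Then $\bS=I/\sqrt{n-1}$, and the
convergence ratio is at most $(2\sqrt{2k-1}+\delta)/(2k)$. This proves
the upper bound in Theorem \ref{main}(c), which is trivial for $k=1$.

With non-negative weights, we remove the eigenvector $\one$ by splitting
each permutation into several colors.

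\begin{thm}\label{texample}
Let $0<\eta<1$. For every sufficiently large integer $m$, and then for
every sufficiently large $n$, there is an unweighted graph with $n$
vertices and $2m^3$ colors whose comparison with itself has convergence
ratio at most $(1+\eta)^2/m$ and gives $\bS=I/\sqrt n$. The graph is a
union of $2m^2$ permutations, and each color class is contained in one of
them.
\end{thm}

Taking $m=\lfloor(k/2)^{1/3}\rfloor$ and leaving the remaining colors
unused proves Theorem \ref{main}(b).

\begin{proof}
Put $g=2m^2$ and $d=2g=4m^2$. Since $2\sqrt{d-1}<4m$, Theorem \ref{tbc}
provides permutations $\pi_1,\ldots,\pi_g$ for which $W$ has norm at most
$4m$ on the complement of $I$ and $\one$. Choose independent uniform
numbers $h_j(x)\in\{1,\ldots,m\}$, and give the edge $x\to\pi_j(x)$ the
color $(j,h_j(x))$.

The matrix $W$ is the adjacency matrix of a $d$-regular undirected
multigraph on ordered pairs of vertices. The matrix $M$ keeps the edge
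from $(x,y)$ to $(\pi_j(x),\pi_j(y))$ exactly when $h_j(x)=h_j(y)$. Both
matrices split into a block on the diagonal pairs and a block on the set
$\Omega$ of pairs with $x\ne y$. On the diagonal pairs they agree. There,
$I$ has eigenvalue $d$ and all other eigenvalues have modulus at most
$4m$. It remains to find a coloring for which the block on $\Omega$
satisfies $\|M_\Omega\|\le4m(1+\eta)^2$.

The degree in $M$ of a pair $(x,y)\in\Omega$ is
$$\#\{j:h_j(x)=h_j(y)\}
+\#\{j:h_j(\pi_j^{-1}x)=h_j(\pi_j^{-1}y)\}.$$
Each term is binomial with mean $2m$. Call the pair \emph{bad} if its
degree exceeds $4m(1+\eta)$. By Chernoff's bound this has probability at
most $2e^{-2\eta^2m/3}$. Fix a coloring for which the fraction of bad
pairs in $\Omega$ is at most this number.

Choose $\ell$, depending only on $\eta$, with $3^{1/\ell}\le1+\eta$. Let
$E$ be the coordinate projector on the pairs that are within distance
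$\ell$ of a bad pair in the graph of $W$. These pairs form a fraction
$$\theta\le2(d+1)^\ell e^{-2\eta^2m/3}$$
of $\Omega$. For large $m$ we have $d^\ell\sqrt\theta\le1$. Let $G$ be
$M_\Omega$ with the rows and columns of bad pairs set to zero. Its row
sums show that $\|G\|\le4m(1+\eta)$. A walk of length $\ell$ either
avoids the bad pairs or starts within distance $\ell$ of one. Thus, entry
by entry,
$$0\le M_\Omega^\ell\le G^\ell+EW_\Omega^\ell.$$
A function on $\Omega$ with zero sum is orthogonal to both $I$ and
$\one$. Separating the constant function from these, we get
$\|EW_\Omega^\ell\|\le d^\ell\sqrt\theta+(4m)^\ell$. Hence
$$\|M_\Omega\|^\ell\le(4m(1+\eta))^\ell+1+(4m)^\ell
\le3\,(4m(1+\eta))^\ell,$$
which gives the required bound.
\end{proof}

\section{Graphs without colors}
\label{s6}

For one color, every convergence ratio below $2\sqrt2/3\approx0.943$ is
safe. The examples above say nothing about this case, and one might
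expect every ratio below one to be safe. We show that this fails even for
graphs of bounded degree.

\begin{thm}\label{tuncolored}
For every $\delta>0$ there are $\lambda<1$, $c>0$, and an infinite family
of directed graphs of bounded degree, without loops or multiple edges,
with the following properties. The comparison of each graph with itself
has convergence ratio at most $\lambda$. Its matrix $\bS$ is within
$\delta$ of a matrix of unit norm whose non-zero singular values are all
equal and whose rank is at least $c$ times the number of vertices.
\end{thm}

For $\delta=1/4$, any approximation of $\bS$ with at most half that rank
has error at least $1/\sqrt2-1/4$. This completes the proof of Theorem
\ref{main}.

The idea is to record colors in the vertices, and to penalize pairs of
vertices whose records disagree. This is a perturbation gadget in the
sense of \cite{kkr}. The required estimate is standard, and we include a
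proof to show that it is uniform in the dimension. A dagger denotes the
pseudoinverse.

\begin{lem}\label{lpert}
Let $H,V,U$ be symmetric matrices of norm at most $\kappa$. Suppose that
the non-zero eigenvalues of $H$ are at least one, and let $\Pi$ be the
orthogonal projector on its kernel. Suppose also that $\Pi V\Pi=0$ and
$G:=\Pi(U-VH^\dagger V)\Pi\succeq\Pi/2$. Then, for large $\Lambda$, the
matrix $F=\Lambda^2H+\Lambda V+U$ is positive definite and
$\|F^{-1}-G^\dagger\|=O(1/\Lambda)$. The required size of $\Lambda$ and
the implied constant depend only on $\kappa$.
\end{lem}

\begin{proof}
Put $\Delta=\Pi+\Lambda^{-1}(I-\Pi)$. In blocks corresponding to $\Pi$
and $I-\Pi$,
$$\Delta F\Delta=
\begin{bmatrix}U_{11}&V_{12}\\V_{21}&H_{22}\end{bmatrix}
+O(1/\Lambda).$$
The Schur complement of $H_{22}$ in the displayed matrix is $G$. That
matrix is therefore positive definite, its inverse is bounded in terms of
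$\kappa$, and the first diagonal block of its inverse is $G^\dagger$. Now
use $F^{-1}=\Delta(\Delta F\Delta)^{-1}\Delta$.
\end{proof}

\emph{Proof of Theorem {\rm\ref{tuncolored}}.}
Fix $m$ in Theorem \ref{texample} so that the convergence ratio is at
most $1/2$. All constants and parameters below are independent of $n$.
The $D=4m^3$ matrices $A_i$ of that example, transposes included, are
partial permutation matrices, and
$\sum_iA_i^TA_i=\sum_iA_iA_i^T=dI$. For $X$ of trace zero it follows that
\begin{equation}\label{ecomm}
\sum_i\|A_iX-XA_i\|_F^2
=2d\|X\|_F^2-2\sum_i\ip{X}{A_iXA_i^T}\ge d\|X\|_F^2.
\end{equation}

\emph{Step 1: recording the colors.} Use $s=2D+1$ sites, numbered
$1,\ldots,s$: a central site $o$, and two sites $i',i''$ for each letter
$i$. Let $N$ be the symmetric matrix of order $sn$ with blocks
$$N_{oi'}=N_{oi''}=I,\qquad N_{i'i''}=A_i,$$
their transposes in the mirror positions, and zeros elsewhere. For a
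block diagonal matrix $X=\mathrm{diag}(X_1,\ldots,X_s)$ put
$$\mathcal E(X)=\sum_{a\ne b}
\frac{\|N_{ab}X_b-X_aN_{ab}\|_F^2}{(a-b)^2}.$$
Clearly $\mathcal E(I)=0$. The identity blocks of $N$ give
$\|X_a-X_o\|_F\le s\,\mathcal E(X)^{1/2}$ for all $a$. The blocks $A_i$
then give $\|A_iX_o-X_oA_i\|_F\le3s\,\mathcal E(X)^{1/2}$. By
(\ref{ecomm}), $X$ is within $O(\mathcal E(X)^{1/2})$ of a multiple of
$I$. Hence there is a $\gamma>0$ such that
\begin{equation}\label{egap}
\mathcal E(X)\ge\gamma\|X\|_F^2\qquad\mbox{when }\mathrm{tr}\,X=0.
\end{equation}

\emph{Step 2: forcing the sites to agree.} Let $Q$ and $C$ be block
diagonal, with
$$Q_{aa}=aI,\qquad
C_{aa}=2\sum_{b\ne a}N_{ab}N_{ab}^T/(a-b)^2.$$
Both are diagonal matrices, since the $N_{ab}$ are partial permutation
matrices. On all square matrices $X$ of order $sn$ define
$$HX=Q^2X-2QXQ+XQ^2,\quad VX=-NX-XN,\quad UX=X+CX+XC.$$
The operator $H$ multiplies block $(a,b)$ by $(a-b)^2$. Its kernel
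consists of the block diagonal matrices, and $\Pi V\Pi=0$. For $X$ in
this kernel,
\begin{align*}
\ip{X}{UX}&=\|X\|_F^2+\sum_{a\ne b}
\frac{2\|N_{ab}X_b\|_F^2+2\|X_aN_{ab}\|_F^2}{(a-b)^2},\\
\ip{X}{VH^\dagger VX}&=\sum_{a\ne b}
\frac{\|N_{ab}X_b+X_aN_{ab}\|_F^2}{(a-b)^2}.
\end{align*}
By the parallelogram law, the matrix $G$ of Lemma \ref{lpert} has the
quadratic form $\|X\|_F^2+\mathcal E(X)$ there. By (\ref{egap}),
$G^\dagger$ has the simple eigenvalue one, with eigenvector $I$, and the
rest of its spectrum lies in $[0,1/(1+\gamma)]$. The matrix $F$ of the
lemma is
$$F=I-P\otimes I-I\otimes P-2\Lambda^2Q\otimes Q,\qquad
P=\Lambda N-\Lambda^2Q^2-C.$$
The off-diagonal entries of $P$ are non-negative. Given
$0<\delta'<1/2$, fix $\Lambda$ so that $F$ is positive definite and
$\|F^{-1}-G^\dagger\|\le\delta'$. Then $F\succeq\frac23I$.

\emph{Step 3: a single adjacency matrix.} Let $R$ be the positive
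diagonal matrix with $R^4=32\Lambda^2Q^2$. For small $\epsilon>0$ put
$Y=I+\epsilon^4P$ and
$$A=J\otimes Y+\epsilon K\otimes R,\qquad
J=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
K=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$
For small $\epsilon$, the matrix $A$ is non-negative and $Y$ is positive
definite. Let $M=A\otimes A+A^T\otimes A^T$, and let
$\Pi_0=\frac14J\otimes J$, a projector of rank one. After reordering the
tensor factors,
\begin{equation}\label{eM8}
M=8\,\Pi_0\otimes Y\otimes Y+2\epsilon^2K\otimes K\otimes R\otimes R.
\end{equation}
Thus $F':=I+\epsilon^{-4}(I-M/8)=\epsilon^{-4}H'+\epsilon^{-2}V'+U'$,
where
\begin{align*}
H'&=(I-\Pi_0)\otimes I,\qquad
V'=-\tfrac14K\otimes K\otimes R\otimes R,\\
U'&=I-\Pi_0\otimes(P\otimes I+I\otimes P+\epsilon^4P\otimes P).
\end{align*}
The matrix $K\otimes K$ is orthogonal and $\Pi_0(K\otimes K)\Pi_0=0$. The
compression of $V'H'^\dagger V'$ to the kernel of $H'$ is therefore
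$\frac1{16}R^2\otimes R^2=2\Lambda^2Q\otimes Q$. So Lemma \ref{lpert}
applies again, with large parameter $\epsilon^{-2}$ and with
$\Pi_0\otimes(F-\epsilon^4P\otimes P)$ in the role of $G$. We can fix
$\epsilon$ so that $F'$ is positive definite and
$$\|F'^{-1}-\Pi_0\otimes G^\dagger\|\le2\delta'.$$

Take $\delta'$ small in terms of $\gamma$ and $\delta$. By the
perturbation theorems of Weyl and of Davis and Kahan \cite{bhatia}, the
largest eigenvalue of $F'^{-1}$ is simple and separated from the others
by a constant, and its unit eigenvector is within $\delta/2$ of
$$\bS_0=\frac{J\otimes I}{2\sqrt{sn}}.$$
The matrix $F'^{-1}$ is an increasing function of $M$. So the largest
eigenvalue of $M$ has the same eigenvector, equals $8+O(\epsilon^4)$, and
exceeds the next one by at least a constant times $\epsilon^4$. By
(\ref{eM8}), the least eigenvalue of $M$ is at least
$-2\epsilon^2\|R\|^2$. For small fixed $\epsilon$, the convergence ratio
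is therefore bounded away from one. The matrix $\bS_0$ has $sn$ equal
non-zero singular values.

\emph{Step 4: removing the weights.} The entries of $A$ are bounded, and
so is the number of non-zero entries in each row and column. Rounding
them down to multiples of $1/L$ changes $M$ by $O(1/L)$ in norm. For a
large constant $L$, the convergence ratio stays bounded away from one and
$\bS$ stays within $\delta$ of $\bS_0$. After multiplication by $2L$, the
non-zero entries of $A$ are integers in $[2,q-1]$, for some constant
integer $q$.

Replace each entry $p$ by the block $\Gamma+\Gamma^2+\cdots+\Gamma^p$,
where $\Gamma$ is the cyclic shift of order $q$ and the empty sum is
zero. The result is the adjacency matrix of a graph of bounded degree on
$2snq$ vertices, with no loops or multiple edges. The discrete Fourier
transform splits it into matrices $A^{(0)}=A,A^{(1)},\ldots,A^{(q-1)}$.
For a $q$-th root of unity $\zeta\ne1$ and $p\ge2$ we have
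$|\zeta+\cdots+\zeta^p|<p$. Hence there is a $\theta<1$, depending only
on $q$, such that $|A^{(j)}|\le\theta A$ entrywise for $j\ne0$.

The new similarity operator splits accordingly into $q^2$ blocks. One is
$M$. The others are dominated entrywise in modulus by $\theta M$, so
their norms are at most $\theta\rho(M)$. The convergence ratio thus stays
bounded away from one. The new similarity matrix is
$\bS\otimes(\one/q)$, with $\one$ of order $q$. It is within $\delta$ of
$\bS_0\otimes(\one/q)$, and we can take $c=1/(2q)$.
\hfill$\Box$

\section{Exact rank one}
\label{s7}

At the end of \cite[\S6]{bghsv} it is conjectured that the similarity
matrix of two uncolored graphs has rank one exactly when one of the two
adjacency matrices, say $A$, satisfies
\begin{equation}\label{econj}
\rho(A+A^T)=2\rho(A).
\end{equation}
This is correct for connected graphs under our standing assumption.

\begin{thm}\label{trankone}
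Consider two weakly connected uncolored graphs with non-negative weights
and convergence ratio less than one. Then $\bS$ has rank one if and only
if one of the adjacency matrices satisfies {\rm(\ref{econj})}.
\end{thm}

\begin{proof}
The matrices $A+A^T$ and $B+B^T$ are irreducible. Let $u\ge0$ be a unit
vector with $Au=\rho(A)u$. Then $u^T(A+A^T)u=2\rho(A)$, so
$\rho(A+A^T)\ge2\rho(A)$ always holds. If equality holds, then $u$ is the
positive Perron vector of $A+A^T$, and so $A^Tu=\rho(A)u$. Let $v$ be the
positive unit Perron vector of $B+B^T$. Then $vu^T$ is a positive
eigenvector of $M$, and hence equals $\bS$.

Conversely, let $\bS=vu^T$ with non-negative unit vectors $u,v$. Put
$a=u^TAu$ and $b=v^TBv$, and write
$$Au=au+x,\quad A^Tu=au+x',\quad Bv=bv+y,\quad B^Tv=bv+y',$$
with $x,x'\perp u$ and $y,y'\perp v$. Splitting the equation
$M\bS=\rho\bS$ into its four orthogonal components gives
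$$2ab=\rho,\quad b(x+x')=0,\quad a(y+y')=0,\quad yx^T+y'x'^T=0.$$
Since $\rho>0$, we get $x'=-x$, $y'=-y$ and $yx^T=0$. Suppose that $x=0$;
the case $y=0$ is symmetric. Then $Au=A^Tu=au$. So $u$ is the Perron
vector of $A+A^T$, and $\rho(A+A^T)=2a\le2\rho(A)$.
\end{proof}

Without the assumption on the convergence ratio, the conjecture is false.
Let the first graph be the path $1\to2\to3$. Let the second have vertices
$p,q,r_1,\ldots,r_4$, two parallel edges $p\to q$ (these are allowed in
\cite{bghsv}), and edges $q\to r_j\to p$ for each $j$. Its adjacency
matrix $B$ satisfies
$$BB^T=B^TB=\mathrm{diag}(4,4,\one_{4\times4}).$$
The vector $(2,2,1,1,1,1)^T$ is an eigenvector of both $B$ and $B^T$ with
eigenvalue two, so $B$ satisfies (\ref{econj}). Start the iteration at
$X_0=\one$. Listing the four equal rows $r_j$ only once, we find
$$X_1=\begin{bmatrix}2&6&4\\4&6&2\\1&2&1\end{bmatrix},\qquad
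X_2=\begin{bmatrix}12&8&8\\8&8&12\\6&8&6\end{bmatrix},\qquad
X_3=8X_1.$$
The limit of the normalized even iterates is thus a multiple of $X_2$.
The displayed $X_2$ has determinant $-256$, so the similarity matrix has
rank three. Since $B$ is normal, the example also shows that the rank one
theorem for normal matrices in \cite[\S6]{bghsv} needs an additional
hypothesis.

\section{Concluding remarks}

For non-negative weights and many colors, the guarantee that a similarity
matrix is close to one of bounded rank ends at $k\lambda^3\approx2$. For
real weights it ends at $k\lambda^2\approx2$. The difference comes from
Theorem \ref{tkey}, which holds for every sum of Kronecker products of
non-negative square matrices and may be useful for other coupled systems.

Our thresholds are sharp only as $k\to\infty$. We have not determined
$\tau_k^+$ for any fixed $k$, and the upper bound on $\tau_1^+$ that
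comes out of Section \ref{s6} is very close to one. The explicit bounds
in Theorem \ref{main} give $\tau_k^+>\tau_k^\pm$ for $k\ge8$. We do not
know whether non-negativity helps for uncolored graphs.

There is also an algorithmic question. Once a rank one matrix with
constant overlap with $\bS$ is known, Lemma \ref{lapprox} produces the
factors of an approximation from a number of matrix-vector products that
does not depend on the size of the graphs. We have shown that such a
starting matrix exists below the cubic threshold, but not how to find it.
For sparse graphs, can this be done in substantially fewer than $n_An_B$
operations?

\end{document}
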